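# A compound Poisson tail bound for sums of independent symmetric or nonnegative random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a sum of independent random variables, each symmetric or nonnegative, and let $T$ have the accompanying compound Poisson law. We prove that $\mathbb P(S\ge t)\le C\,\mathbb P(T\ge t)$ for all $t$, with an absolute (very large) constant $C$. The summands need not have any moments or be identically distributed. This removes the halving of the threshold in Prokhorov's inequality of 1958. For such summands it also identifies, up to the factor $C$, the best tail bound that depends only on the sum of their laws. For general centred summands the inequality is false. It is restored by changing the threshold by a factor $1+\eta$, with a constant depending on $\eta$, when $t$ is large relative to a moment of order $\delta\in[1,2]$.

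## 1 Introduction

Consider independent real random variables $Y_1,\dots,Y_n$ with sum $S$. The problem is to find the best $p_n(t)$ in
$$\mathbb P(S\ge t)\le p_n(t).\tag{1}$$
The note [1], which is our starting point, gives two bounds for centred summands having only a moment of order $\delta\in[1,2)$. Once their factor $2-n^{-1}$ is replaced by $2$, both depend on the summands only through the measure
$$\nu=\sum_{i=1}^n\mathbb P(Y_i\in\cdot\,)\quad\text{on }\mathbb R\setminus\{0\}.$$
So do the inequalities of Chebyshev, Bernstein and Fuk–Nagaev [2] for centred summands. We ask for the best bound of this kind.

There is a natural candidate. Let $Y_{i,k}$ be copies of $Y_i$ and let $N_i$ be Poisson variables of mean $1$, all independent. The *accompanying* variable
$$T=\sum_{i=1}^n\sum_{k=1}^{N_i}Y_{i,k}$$
is compound Poisson with Lévy measure $\nu$. Now split each $Y_i$ into $k$ independent copies, each kept with probability $1/k$ and otherwise set to zero. This preserves $\nu$, and the new sum tends to $T$ in total variation as $k\to\infty$. Hence no bound depending only on $\nu$ can be smaller than $\mathbb P(T\ge t)$.

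In the other direction, Prokhorov [3] proved that symmetric summands satisfy
$$\mathbb P(|S|\ge t)\le 8\,\mathbb P(|T|\ge t/2).\tag{2}$$
See [4] for uses of (2), and [5, 6] for other comparisons of $S$ with $T$. The general tail estimates of Hitczenko and Montgomery-Smith [7], which followed those of Hahn and Klass [8] for identically distributed summands, also change the threshold by a constant factor. Such a change can replace a small probability by a fractional power of it.

Comparisons at the same threshold are known in special cases. For identically distributed symmetric or nonnegative summands, one follows at once from $\mathbb P(\sum N_i\ge n)\ge1/2$. Pinelis [9], building on Eaton [10], compared Rademacher sums with the normal law. Bentkus [11] compared sums of bounded variables with log-concave majorants of binomial and Poisson tails. These last results use log-concavity, which the tail of $T$ need not have, even approximately.

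We prove that $p_n(t)=C\,\mathbb P(T\ge t)$ is valid in (1) whenever the right tail of each summand dominates its left tail. As in [1], the proof separates large values from small ones. Here, however, the truncation level is a stopping time, and the threshold is not split in fixed proportions.

Section 2 contains the results and their proofs. Section 3 applies them to the Pareto distribution.

## 2 Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $Y_1,\dots,Y_n$ be independent and suppose that*
$$\mathbb P(Y_i\le -x)\le \mathbb P(Y_i\ge x)\qquad\text{for all }x>0\text{ and all }i.\tag{H}$$
*Then, for every real $t$,*
$$\mathbb P(S\ge t)\le C\,\mathbb P(T\ge t).$$

Symmetric variables and nonnegative variables satisfy (H). The splitting described above preserves (H), so the bound is optimal up to the factor $C$ for every such $\nu$ and every $t$.

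The proof constructs a majorant of $\mathbf 1_{\{S\ge t\}}$ whose mean can only increase under Poissonization, and whose Poisson mean is at most $C\,\mathbb P(T\ge t)$. It borrows the cubic test functions of [9, 10], the convexity approach to Poissonization of [5, 6], and the sharp exponential tilting of [12]. The new ingredient is the treatment of the large values in Steps 3–5.

**Proof of Theorem 1.** The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### Step 1. Reduction to point configurations

Condition (H) says that $Y_i$ stochastically dominates $-Y_i$. Its quantile function therefore satisfies $|Q_i(u)|\le Q_i(1-u)$ for almost all $u\in(0,1/2)$. So we may assume that $Y_i$ equals $A_i$ or $B_i$ according to an independent fair coin, where $|A_i|\le B_i$.

We first regularize. Given $\gamma>0$, project $A_i$ and $B_i$ onto $[-1/\gamma,1/\gamma]$, and add to $B_i$ an independent uniform variable on $[\gamma,2\gamma]$. Add an independent $\Gamma\sim N(0,\gamma^2)$ to the resulting sum and to its accompanying variable, obtaining $S_\gamma$ and $T_\gamma$. These converge in law to $S$ and $T$ as $\gamma\to0$. If the inequality holds for them, then for $t'<t$,
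$$\mathbb P(S\ge t)\le\liminf_{\gamma\to0}\mathbb P(S_\gamma>t')\le C\limsup_{\gamma\to0}\mathbb P(T_\gamma\ge t')\le C\,\mathbb P(T\ge t'),$$
and we let $t'\uparrow t$. From now on $\gamma$ is fixed, and each $B_i$ is bounded, at least $\gamma$, and atomless.

A *point* is a triple $(a,b,\pm)$ with $|a|\le b$. Its *size* is $b$. Its *value* $x$ is $b$ for an *upper* point $(a,b,+)$, and $a$ for a *lower* point $(a,b,-)$. For a finite configuration $\omega$ of points, counted with multiplicity, put
$$U_r(\omega)=\sum_{b\ge r}x,\qquad W_r(\omega)=\Gamma+\sum_{b<r}x,\qquad \Sigma(\omega)=U_r(\omega)+W_r(\omega).$$
Let $Z_i$ be the point formed by $A_i$, $B_i$ and the $i$th coin. Let $\mu$ be the sum of the laws of the $Z_i$. Taking $N_i$ independent copies of each $Z_i$ gives a Poisson process $\Pi$ of intensity $\mu$. Then
$$S_\gamma=\Sigma(\{Z_1,\dots,Z_n\}),\qquad T_\gamma=\Sigma(\Pi).$$
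We write $W_r$ for $W_r(\Pi)$.

### Step 2. A lower bound for the small points

For $r>0$, define
$$\Lambda_r(h)=\log\mathbb E e^{hW_r}=\frac{\gamma^2h^2}2+\int_{b<r}(e^{hx}-1)\,d\mu,\qquad v(r)=\frac1{r^2}\Big(\gamma^2+\int_{b<r}b^2\,d\mu\Big),$$
$$m(r)=\Lambda_r'(4/r),\qquad I(r)=\frac{4m(r)}r-\Lambda_r(4/r)\ge0,\qquad p(r)=\frac{e^{-I(r)}}{\sqrt{1+v(r)}}.$$
Upper points carry half of the mass at each size. Hence $r^2v(r)/2\le\Lambda_r''(h)\le e^4r^2v(r)$ for $0\le h\le4/r$, and
$$0\le m(r)-\mathbb EW_r\le220\,r\,v(r).\tag{3}$$

Fix $\varepsilon=10^{-5}$. The function
$$V(r,\rho)=\frac{\gamma^2}{\rho^2}+\int_{b<r}\min(b/\rho,1)^2\,d\mu$$
is continuous, and decreases strictly in $\rho$ from $\infty$ to $0$. Let $\rho(r)$ be the largest $\rho\le r$ such that $V(r,\rho)\ge\varepsilon$. Then $\rho(\cdot)$ is continuous and $V(r,\rho(r))=\max(v(r),\varepsilon)$. If $\rho=\rho(r)<r$, then
$$v(r)<\varepsilon,\qquad \mu(\rho\le b<r)+v(\rho)=\varepsilon,\tag{4}$$
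and (3) gives $|m(r)-m(\rho)|\le221\,\varepsilon r$.

Set
$$\theta(r)=m(\rho(r))+\rho(r).$$
This function is continuous and tends to $\infty$ as $r\to0$. For all $r$, it satisfies
$$\theta(r)\ge m(r)+\rho(r)-r/100.\tag{5}$$

We need the following form of the Berry–Esseen inequality. It follows from the classical one [13] by writing $X$ as a sum of $k$ independent identically distributed terms and letting $k\to\infty$.

**Lemma 1** (Berry–Esseen's inequality). *Let $X$ be the sum of a normal variable and an independent compound Poisson variable whose jumps are bounded by $M$ in absolute value. If $\sigma^2=\operatorname{Var}X>0$, the distribution function of $(X-\mathbb EX)/\sigma$ is within $M/\sigma$ of the standard normal distribution function $\Phi$.*

**Lemma 2.** *For all $r>0$, we have $\mathbb P(W_r\ge\theta(r))\ge c\,p(r)$. If $v(r)\le242$, this probability is at least $c$.*

*Proof.* Suppose first that $v(r)>242$, so that $\theta(r)=m(r)+r$. Under the law tilted by $e^{4W_r/r}$, the variable $W_r$ has mean $m(r)$ and standard deviation $\sigma\in[11r,\ e^2r\sqrt{v(r)}]$. By Lemma 1, the tilted probability of $(m(r)+r,\ m(r)+11r]$ is at least
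$$(10\,\Phi'(1)-2)\,r/\sigma\ge0.4\,r/\sigma.$$
Removing the tilt gives $\mathbb P(W_r\ge\theta(r))\ge0.4\,e^{-I(r)-44}\,r/\sigma\ge c\,p(r)$.

Suppose now that $v(r)\le242$, and write $\rho=\rho(r)$. By (3), $\theta(r)\le\mathbb EW_\rho+K\rho$ with $K=1+220\cdot242$. Let $N^+$ count the upper points with size in $[\rho,r)$, and put
$$X=(W_\rho-\mathbb EW_\rho)/\rho+N^+-\mathbb EN^+.$$
Since $\varepsilon\le V(r,\rho)\le242$, we have
$$\varepsilon h^2/4\le\log\mathbb Ee^{hX}\le242\,e^h\qquad(h\ge0).$$
With $h=4(K+1)/\varepsilon$, the Paley–Zygmund inequality yields
$$\mathbb P(X\ge K)\ge\mathbb P\big(e^{hX}\ge\tfrac12\mathbb Ee^{hX}\big)\ge\tfrac14\exp(-242\,e^{2h}).$$
Independently of $X$, with probability at least $e^{-\varepsilon}$ there is no lower point with size in $[\rho,r)$. When both events occur, $W_r\ge\mathbb EW_\rho+\rho X\ge\theta(r)$. As $p(r)\le1$, the lemma follows. ∎

### Step 3. A random truncation level

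Choose $r_0$ larger than all possible sizes and such that $v(r_0)\le242$. If $t\le\theta(r_0)$, Lemma 2 gives $\mathbb P(T_\gamma\ge t)\ge c$ and we are done. So assume $t>\theta(r_0)$, and define
$$\tau(\omega)=\max\{r\in(0,r_0]:\ t-U_r(\omega)\le\theta(r)\}.$$
The maximum exists because $U_r$ is left-continuous and $\theta(0+)=\infty$. It is less than $r_0$.

Write $\tau=\tau(\Pi)$. The sizes in $\Pi$ are almost surely distinct, so letting $r\downarrow\tau$ gives
$$\theta(\tau)-\tau\le t-U_\tau(\Pi)\le\theta(\tau).\tag{6}$$

When the points are revealed in decreasing order of size, $\tau$ is a stopping time. Let $\mathcal F$ be generated by $\tau$ and the points of size at least $\tau$. By the strong Markov property, given $\mathcal F$, the remaining points form a Poisson process of intensity $\mu|_{\{b<\tau\}}$, and $\Gamma$ is still an independent normal variable. Hence (6) and Lemma 2 give
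$$\mathbb P(T_\gamma\ge t)\ge c\,\mathbb E\,p(\tau).\tag{7}$$
It remains to prove that $\mathbb P(S_\gamma\ge t)\le C\,\mathbb E\,p(\tau)$.

We use the deterministic grid
$$r_{j+1}=\min\big(r_j/2,\ \rho(r_j)\big),\qquad J_j=[r_{j+1},r_j)\qquad(j\ge0).$$
Call $j$ *dyadic* if $\rho(r_j)\ge r_j/2$, and *thin* otherwise. By (4), a thin index satisfies
$$r_{j+1}=\rho(r_j),\qquad\mu(b\in J_j)+v(r_{j+1})=\varepsilon.\tag{8}$$

### Step 4. The majorant

Put $w_j=\mathbb EW_{r_{j+1}}$ and $\xi_j(\omega)=(W_{r_{j+1}}(\omega)-w_j)/r_{j+1}$. Let $\ell_j(\omega)$ be the least integer $\ell\ge0$ such that
$$t-U_{r_{j+1}}(\omega)\le w_j+\ell\,r_{j+1}.$$
Let $\mathcal R_{j,d}(\omega)$ be the set of configurations $\omega'$ that are obtained from $\omega$ by deleting exactly $d$ upper points of size at least $r_{j+1}$, and that satisfy $\tau(\omega')\in J_j$. For $j,\ell\ge0$, define
$$\psi_{j,\ell}(\omega)=\max\{4^d:\ \ell_j(\omega')=\ell\text{ for some }\omega'\in\mathcal R_{j,d}(\omega)\},\qquad\max\emptyset=0,$$
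$$\phi_{j,0}=1,\qquad\phi_{j,\ell}=(\xi_j-\ell+2)_+^3\quad(\ell\ge1).$$

Suppose that $\Sigma(\omega)\ge t$. Take $j$ with $\tau(\omega)\in J_j$, and $\ell=\ell_j(\omega)$. Then $\psi_{j,\ell}(\omega)\ge1$, and $\xi_j(\omega)>\ell-1$ if $\ell\ge1$. Therefore
$$\mathbf 1_{\{\Sigma\ge t\}}\le\sum_{j,\ell\ge0}\psi_{j,\ell}\,\phi_{j,\ell}.\tag{9}$$

**Lemma 3.** *Each function $f=\psi_{j,\ell}\,\phi_{j,\ell}$ satisfies $\mathbb Ef(\{Z_1,\dots,Z_n\})\le\mathbb Ef(\Pi)$.*

*Proof.* We drop the indices, and write $\omega+z$ for $\omega$ with the point $z$ added. For $u=(a,b)$, let $u^\pm=(a,b,\pm)$ and
$$\Delta_uf(\omega)=\tfrac12f(\omega+u^+)+\tfrac12f(\omega+u^-)-f(\omega).$$
We claim that $\Delta_{u_1}\Delta_{u_2}f\ge0$ for all $u_1,u_2$.

The function $\psi$ depends only on the points of size at least $r_{j+1}$. For such sizes $\psi(\omega+u^+)\ge4\psi(\omega)$, since the added point can be deleted again. Thus $\Delta_u\psi\ge0$. For two such sizes we also have
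$$\tfrac14\psi(\omega+u_1^++u_2^+)\ge\tfrac12\psi(\omega+u_1^+)+\tfrac12\psi(\omega+u_2^+),$$
$$\tfrac14\psi(\omega+u_1^++u_2^-)\ge\psi(\omega+u_2^-),\qquad\tfrac14\psi(\omega+u_1^-+u_2^+)\ge\psi(\omega+u_1^-).$$
These inequalities cover all the negative terms of $\Delta_{u_1}\Delta_{u_2}\psi$, which is therefore nonnegative.

The function $\phi$ depends only on $\Gamma$ and the points of size less than $r_{j+1}$. It has the form $g(W_{r_{j+1}}(\omega))$, where $g$, $g'$ and $g''$ are nondecreasing and convex. For such sizes, $\Delta_u$ acts on $g$ by
$$g\mapsto\tfrac12g(\cdot+b)+\tfrac12g(\cdot+a)-g.$$
Since $a+b\ge0$, it maps nondecreasing convex functions to nonnegative ones. Applying this to $g$, $g'$ and $g''$ shows that $\Delta_ug$ is nonnegative, nondecreasing and convex. Hence $\Delta_u\phi\ge0$ and $\Delta_{u_1}\Delta_{u_2}\phi\ge0$.

Finally, if $u_1$ has size at least $r_{j+1}$ and $u_2$ has size less than $r_{j+1}$, then $\Delta_{u_1}\Delta_{u_2}f=(\Delta_{u_1}\psi)(\Delta_{u_2}\phi)\ge0$. This proves the claim.

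Let $Z_{i,1},Z_{i,2},\dots$ be independent copies of $Z_i$. By the claim, the sequence $k\mapsto\mathbb Ef(\omega+Z_{i,1}+\dots+Z_{i,k})$ is convex. By Jensen's inequality, replacing one copy of $Z_i$ by $N_i$ copies does not decrease the mean of $f$. We do this for each $i$ in turn. ∎

Under $\Pi$, the variables $\psi_{j,\ell}$ and $\xi_j$ are independent, and $\mathbb E(\xi_j+2)_+^3\ge1$. So (9) and Lemma 3 give
$$\mathbb P(S_\gamma\ge t)\le\sum_{j,\ell\ge0}\mathbb E\big[\psi_{j,\ell}(\Pi)\,(\xi_j(\Pi)-\ell+2)_+^3\big].$$
For integers $j,d,q\ge0$, let $F_{j,d,q}$ be the event that some $\omega'\in\mathcal R_{j,d}(\Pi)$ satisfies
$$q\le\xi_j(\Pi)-\ell_j(\omega')+2<q+1.$$
Different values of $\ell$ correspond to different values of $q$. Hence
$$\mathbb P(S_\gamma\ge t)\le\sum_{j,d,q\ge0}4^d(q+1)^3\,\mathbb P(F_{j,d,q}).\tag{10}$$

### Step 5. Upper bound for the probability of $F_{j,d,q}$

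We condition on $\mathcal F$, and now let $i$ denote the index with $\tau\in J_i$. Deleting upper points cannot increase $\tau$, so $F_{j,d,q}$ requires $j\ge i$. We shall prove that, for $j\ge i$,
$$\mathbb P(F_{j,d,q}\mid\mathcal F)\le C\,p(\tau)\,e^{-2d-2q-0.9(j-i)}.\tag{11}$$

Let $k^*=j$ if $j$ is dyadic, and $k^*=j+1$ if $j$ is thin. Set
$$y_i=\tau,\qquad y_k=r_k\ \ (k>i),\qquad h_k=4/y_k,\qquad h_{i-1}=0,\qquad\lambda_k=h_k-h_{k-1}.$$
Then
$$0\le\lambda_ky_k\le4,\qquad\lambda_ky_k\ge2\ \text{ for }k\ge i+2,\qquad2\le h_{k^*}r_{j+1}\le4.\tag{12}$$
Let $N(\omega)$ count the points whose size is less than $\tau$ and lies in some $J_k$ with $k\le j$ thin. Define
$$L(\omega)=\sum_{k=i}^{k^*}\lambda_k\big(W_{y_k}(\omega)-m(y_k)\big)+4N(\omega).$$
A point of size $b<\tau$ with $b\in J_k$ contributes $h_{\min(k,k^*)}\,x$ to $L$, plus $4$ if $k\le j$ and $k$ is thin. Every contribution is at most $8$ in absolute value. An upper point with size in $[r_{j+1},\tau)$ contributes at least $2$.

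**Lower bound for $L$ on $F_{j,d,q}$.** Let $\omega'$ be as in the definition of this event, and let $d_0$ of the deleted points have size at least $\tau$. Then
$$L(\Pi)\ge L(\omega')+2(d-d_0).\tag{13}$$
Put $\beta=(q-2)r_{j+1}$. We have $W_{r_{j+1}}(\omega')\ge w_j+\ell_j(\omega')\,r_{j+1}+\beta$, whence
$$W_{r_{j+1}}(\omega')\ge w_j+\beta,\qquad\Sigma(\omega')\ge t+\beta.\tag{14}$$
For $i\le k\le k^*$, set
$$G_k=\lambda_k\big(W_{y_k}(\omega')-m(y_k)-\beta+y_k/100\big).$$
We bound these quantities in three cases.

- For $k=i$, (14) and (6) give $W_\tau(\omega')\ge\theta(\tau)+(d_0-1)\tau+\beta$. By (5), $G_i\ge4(d_0-1)$.
- For $i<k\le j$, we have $r_k>\tau(\omega')$, so $t-U_{r_k}(\omega')>\theta(r_k)$. By (14) and (5),
$$W_{r_k}(\omega')\ge\theta(r_k)+\beta,\qquad G_k\ge\lambda_k\,\rho(r_k)\ge0.\tag{15}$$
- For $k=k^*=j+1$, (14), (3) and (8) give $G_k\ge0$.

Moreover, each $k$ with $i+2\le k\le j$ yields a gain, in one of three ways.

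- If $k$ is dyadic, then $G_k\ge1$ by (15) and (12).
- If $k$ is thin and $\omega'$ has a point with size in $J_k$, that point is counted in $N(\omega')$.
- If $k$ is thin and there is no such point, then $k+1\le k^*$ and, by (15) and (8),
$$W_{r_{k+1}}(\omega')=W_{r_k}(\omega')\ge m(r_{k+1})+r_{k+1}+\beta.$$
Hence $G_{k+1}\ge2$.

No $G_k$ is used more than twice, and one that is used twice is at least $2$. Therefore
$$\sum_{k=i+1}^{k^*}G_k+4N(\omega')\ge j-i-1.$$
Using (12), we obtain
$$\begin{aligned}L(\omega')&=\sum_{k=i}^{k^*}G_k+4N(\omega')+h_{k^*}\beta-\frac1{100}\sum_{k=i}^{k^*}\lambda_ky_k\\&\ge4(d_0-1)+(j-i-1)+(2q-8)-0.04\,(j-i+2).\end{aligned}$$
Together with (13), this shows that
$$L(\Pi)\ge2d+2q+0.96\,(j-i)-14\qquad\text{on }F_{j,d,q}.\tag{16}$$

**Upper bound for the tail of $L$.** Write $L=L(\Pi)$ and $N=N(\Pi)$. The exponential formula for Poisson processes and a telescoping sum give
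$$\log\mathbb E(e^{L-4N}\mid\mathcal F)=\sum_{k=i}^{k^*}\Big(\Lambda_{y_k}(h_k)-\Lambda_{y_k}(h_{k-1})-\lambda_k\Lambda'_{y_k}(h_k)\Big).$$
The first term equals $-I(\tau)$, and the others are nonpositive by convexity. By (8), restoring $4N$ adds at most $e^8\varepsilon<0.03$ for each thin index in $[i,j]$. Thus
$$\mathbb E(e^L\mid\mathcal F)\le e^{-I(\tau)+0.03(j-i+1)}.\tag{17}$$

Now tilt the conditional law by $e^L$. The points of size less than $\tau$ still form a Poisson process, and $\Gamma$ is still an independent normal variable of variance $\gamma^2$. An upper point contributes at least $h_ib>0$ to $L$, so the intensity of upper points does not decrease. The tilted variance of $L$ is therefore at least $h_i^2\tau^2v(\tau)/2=8v(\tau)$.

By Lemma 1, the tilted probability that $L$ lies in any given interval of length $1$ is at most $C/\sqrt{1+v(\tau)}$. Removing the tilt and summing over consecutive intervals, we get, for every real $u$,
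$$\mathbb P(L\ge u\mid\mathcal F)\le\frac{C\,e^{-u}}{\sqrt{1+v(\tau)}}\,\mathbb E(e^L\mid\mathcal F).\tag{18}$$
Inequalities (16), (17) and (18) prove (11).

Since $4e^{-2}<1$, inserting (11) in (10) gives $\mathbb P(S_\gamma\ge t)\le C\,\mathbb E\,p(\tau)$. With (7), this proves Theorem 1. ∎

**Remark.** The constant given by this proof is far too large for numerical use, and we do not know the best one. Taking $Y_i=1$ and $t=n\to\infty$ shows that it is at least $2$.

Theorem 1 also determines, up to a constant, the worst case under any tail envelope.

**Corollary 1.** *Let $\nu_0$ be a symmetric Lévy measure. Let $T_0$ be the symmetric infinitely divisible variable with Lévy measure $\nu_0$ and no normal component. Then, for $t>0$,*
$$\mathbb P(T_0\ge t)\le\sup\mathbb P(S\ge t)\le2C\,\mathbb P(T_0\ge t),$$
*where $C$ is the constant of Theorem 1. The supremum is over all $n$ and all independent symmetric $Y_1,\dots,Y_n$ such that $\sum_i\mathbb P(|Y_i|\ge x)\le\nu_0(\{u:|u|\ge x\})$ for all $x>0$.*

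**Proof of Corollary 1.** Apply the inverse tail functions of $\nu$ and $\nu_0$ to the same unit-rate Poisson process on $(0,\infty)$. This represents $T=\sum_k\epsilon_kR_k$ and $T_0=\sum_k\epsilon_kR_k^0$, with independent signs $\epsilon_k$ and $0\le R_k\le R_k^0$. Kahane's contraction principle [14, Theorem 4.4] states that decreasing the moduli of the coefficients of a Rademacher series at most doubles its tail. So $\mathbb P(T\ge t)\le2\,\mathbb P(T_0\ge t)$, and Theorem 1 gives the upper bound.

If $\nu_0$ is finite, summands with law $\nu_0/n$ off zero give the lower bound as $n\to\infty$. If $\nu_0$ is infinite, restrict it to $\{|u|>1/k\}$ and let $k\to\infty$, using that $T_0$ then has no atoms. ∎

We now turn to general centred summands, as considered in [1].

**Theorem 2.** *Let $\delta\in[1,2]$ and $\eta\in(0,1]$, and write $D=(\sum_i\mathbb E|Y_i|^\delta)^{1/\delta}$.*

*(a) If the $Y_i$ are independent and centred, then for every $t>0$ with $t\ge64D/\eta^2$,*
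$$\mathbb P\big(S\ge(1+\eta)t\big)\le2e^{4+64/\eta^2}\,\mathbb P(T\ge t).$$

*(b) For every $K>0$, there are independent bounded centred $Y_1,\dots,Y_n$ and $t\ge KD$ such that $\mathbb P(S\ge t)>K\,\mathbb P(T\ge t)$, although*
$$\mathbb P(Y_i\le-x)\le(1+\eta)\,\mathbb P(Y_i\ge x)\qquad\text{for all }x>0\text{ and all }i.$$

Thus (H) cannot be relaxed by any constant factor, and the change of threshold in (a) cannot be removed.

**Proof of (a).** Rescale so that $t=64/\eta^2$. Then $D\le1$ and $\eta t=8\sqrt t$. Let $W$ be the sum of the jumps of $T$ lying in $[-1,1]$. We have
$$\nu(|x|>1)\le1,\qquad|\mathbb EW|\le1,\qquad\operatorname{Var}W\le1,\qquad\mathbb P(W\ge-3)\ge3/4.$$
Put $\Lambda(h)=\log\mathbb Ee^{hW}$ and $\chi(u)=\inf_{h\ge0}e^{\Lambda(h)-hu}$. We claim that
$$\chi(u+8\sqrt t)\le2\,\mathbb P(W\ge u)\qquad(u\le t).\tag{19}$$
This is clear for $u\le-3$. For $u>-3$, we have $u+4\sqrt t>\Lambda'(0)$. If $\Lambda'$ never reaches $u+4\sqrt t$, the left side of (19) vanishes. Otherwise choose $h$ with $\Lambda'(h)=u+4\sqrt t$. Since the jumps lie in $[-1,1]$,
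$$\Lambda''(h)\le\Lambda''(0)+\Lambda'(h)-\Lambda'(0)\le7t.$$
By Chebyshev's inequality, $[u,u+8\sqrt t]$ has probability at least $1/2$ under the law of $W$ tilted by $e^{hW}$. Removing the tilt proves (19).

Let $\nu_+$ be the restriction of $\nu$ to $(1,\infty)$, and set
$$\pi_k=\frac1{k!}\int\mathbb P(W\ge t-x_1-\dots-x_k)\,d\nu_+^{\otimes k}.$$
Then $\mathbb P(T\ge t)\ge e^{-1}\sum_{k\ge0}\pi_k$.

Put $\bar Y_i=Y_i\mathbf 1_{\{|Y_i|\le1\}}$ and $\mathcal I=\{i:Y_i>1\}$, so that $S\le\sum_{i\in\mathcal I}Y_i+\sum_{i\notin\mathcal I}\bar Y_i$. For a fixed set $A$ of $k$ indices, the inequality $z\le e^{z-1}$ gives $\prod_{i\notin A}\mathbb Ee^{h\bar Y_i}\le e^{k+\Lambda(h)}$. Hence
$$\mathbb P\Big(\sum_{i\notin A}\bar Y_i\ge u\Big)\le e^k\chi(u).$$
Summing over $A$ and using (19), we obtain
$$\mathbb P(S\ge t+8\sqrt t,\ |\mathcal I|=k)\le2e^k\pi_k.$$
For $k_0=\lceil t\rceil+3$, we also have $\mathbb P(|\mathcal I|\ge k_0)\le\nu_+(\mathbb R)^{k_0}/k_0!\le2\pi_{k_0}$. Therefore
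$$\mathbb P(S\ge t+8\sqrt t)\le2e^{k_0-1}\sum_{k\ge0}\pi_k\le2e^{t+4}\,\mathbb P(T\ge t).\qquad∎$$

**Proof of (b).** Let $\kappa=\eta/5$ and $n\ge2$. Define a centred variable $X$ by
$$\mathbb P(X=n^2)=\kappa/n^2,\qquad\mathbb P(X=\pm1)=(1-\kappa/n^2\mp\kappa)/2.$$
Then $\mathbb P(X=-1)<(1+\eta)\,\mathbb P(X=1)$. Let $R$ be the accompanying variable of $n$ copies of $X$. Separating the jumps equal to $n^2$ and applying Chebyshev's inequality gives
$$\mathbb P(R\ge0)\le\kappa/n+1/(n\kappa^2).$$
Fix $n$ so that this is less than $1/(2K)$.

Choose rationally independent $a_1,\dots,a_n\in[1,2]$, and let $t=\sum_ia_i$. For large $M$, let $Y_i=a_i$ with probability $e^{-Ma_i}$, and $Y_i=X_i/M^2$ otherwise. Here $X_i$ has the law of $X$, except that a mass $o(1)$ is moved from $1$ to $-1$ to make $\mathbb EY_i=0$. For large $M$ the tail condition holds and $t\ge KD$. Clearly $\mathbb P(S\ge t)\ge e^{-Mt}$.

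Write $T=T'+R_M/M^2$, where $T'$ collects the jumps $a_i$ and is independent of $R_M$. As $M\to\infty$, $R_M\to R$ in total variation and $\mathbb Ee^{R_M}$ stays bounded. Also $\mathbb Ee^{MT'}\le e^n$.

By rational independence, $T'=t$ forces each $a_i$ to occur exactly once, so $\mathbb P(T'=t)\le e^{-Mt}$. All other values of $T'$ are at distance at least some $\zeta>0$ from $t$, where $\zeta$ does not depend on $M$. Hence
$$\begin{aligned}\mathbb P(T\ge t)&\le e^{-Mt}\,\mathbb P(R_M\ge0)+e^{n-M(t+\zeta)}+\mathbb P(R_M\ge\zeta M^2)\\&=e^{-Mt}\big(\mathbb P(R\ge0)+o(1)\big).\end{aligned}$$
This is less than $e^{-Mt}/K$ for large $M$. ∎

## 3 Application

### 3.1 Design of the study

As in [1], let $X_1,\dots,X_n$ be independent with the symmetric Pareto density $\frac{s-1}2|x|^{-s}$ on $|x|\ge1$. Assume $\alpha=s-1\in[1,2]$, so that the variance is infinite. Take weights $c_i>0$ with $\sum_ic_i^\alpha=1$.

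We consider the summands $Y_i=c_iX_i$, first as they stand and then capped at $\pm M$. In both cases the true order of the tail can be computed directly, which allows a comparison with Theorem 1.

### 3.2 Comparison of the bounds

**Pareto summands.** For $t>1$, let
$$\sigma_t^2=\sum_i\mathbb E\big(Y_i^2\mathbf 1_{\{|Y_i|\le t\}}\big)=\frac{\alpha}{2-\alpha}\Big(t^{2-\alpha}-\sum_ic_i^2\Big),$$
with $\sigma_t^2=2\sum_ic_i^2\log(t/c_i)$ when $\alpha=2$. Then, with absolute constants,
$$\mathbb P(S\ge t)\asymp\mathbb P(T\ge t)\asymp t^{-\alpha}+1-\Phi(t/\sigma_t).\tag{20}$$

To see this, note that truncating the summands at $t$ changes $\mathbb P(S\ge t)$ by at most $t^{-\alpha}$. By the nonuniform Berry–Esseen inequality [13], the tail at $t$ of the truncated sum differs from $1-\Phi(t/\sigma_t)$ by at most
$$Ct^{-3}\sum_i\mathbb E\big(|Y_i|^3\mathbf 1_{\{|Y_i|\le t\}}\big)\le2Ct^{-\alpha}.$$
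Lévy's inequality gives $\mathbb P(S\ge t)\ge\frac14\mathbb P(\max_i|Y_i|\ge t)\ge t^{-\alpha}/8$. This proves (20) for $S$. The estimates use only symmetry and $\nu$, so they pass to $T$ by splitting.

Thus Theorem 1 has the exact order here for all $t>1$, uniformly in $n$, the weights and $s\in[2,3]$. This includes the value $s=3-10^{-10}$ studied in [1].

For $\alpha<2$, Corollary 1 gives more. Among all independent symmetric summands with $\sum_i\mathbb P(|Y_i|\ge x)\le x^{-\alpha}$, the worst tail is that of the corresponding stable law, up to a factor that does not depend on $\alpha$. Estimates of stable tails are given in [15].

**Capped Pareto summands.** Now project each $c_iX_i$ onto $[-M,M]$. Fix $n$, the weights and an integer $k$ with $1\le k\le n/2$. Let $t=(2k-\frac12)M$ and $M\to\infty$.

If $2k$ given summands equal $M$ and the others have a nonnegative sum, then $S\ge t$. So $\mathbb P(S\ge t)$ is at least of order $M^{-2k\alpha}$. Conversely, if $T\ge t$ and $T$ has $N$ jumps, at least $2k$ of them are at least $M/(2N)$. Hence
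$$\mathbb P(T\ge t)\le M^{-2k\alpha}\,\mathbb E\big[N^{2k}(2N)^{2k\alpha}\big].$$
Theorem 1 therefore gives the exact order $M^{-2k\alpha}$. In contrast, $k$ jumps equal to $M$ suffice to reach $t/2$. The right side of Prokhorov's inequality (2) is thus at least of order $M^{-k\alpha}$, the square root of the true order.
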